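\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\floatname{algorithm}{Policy}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\OPT}{OPT}
\newcommand{\Err}[1]{\E[\err_L\mid #1]}

\title{Near-Optimal Teaching by a Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why is a greedy teacher nearly optimal for a learner who never quite rules a
hypothesis out? Singla, Bogunovic, Bart\'ok, Karbasi and Krause answered this
question for their policy STRICT through the theory of submodular
maximization. We give a direct proof, which writes the learner's error as a
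conditional probability and applies one union bound. The resulting guarantee
is also stronger: the optimal teacher against whom STRICT competes may be
allowed twice as much error. For linear separators, an argument about two
examples replaces the original analysis of a randomized policy and gives a
bound of the optimal order.
\end{abstract}

\section{Introduction}

A crowdsourcing worker can be trained for a labeling task by showing her a few
solved examples. \citet{singla} model such a worker by a distribution over
hypotheses, and choose the examples by a greedy policy called STRICT. Their
main result (Theorem~1 of that paper) says that if the target hypothesis has
prior probability $p$, then STRICT brings the expected error down to
$\epsilon$ within
\begin{equation}\label{eq:original}
  \OPT(p\epsilon/2)\,\log\frac{1}{p\epsilon}
\end{equation}
steps. Here $\OPT(\eta)$ is the least number of examples that achieves error
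at most $\eta$. Their proof observes that a surrogate objective is submodular,
introduces an auxiliary optimum for the surrogate, invokes the greedy theorem
of \citet{nemhauser}, and divides the tolerance $p\epsilon$ into two halves.

In this paper we ask: \emph{can the greedy teacher be compared with the
optimal one directly?} The idea is as follows. Draw a hypothesis from the
prior, and give every example that contradicts it a chance to reject it. A
hypothesis that has survived the greedy examples either survives the optimal
examples as well, or is rejected by one of them. The union bound over these
alternatives shows that the quantity STRICT minimizes is at most a weighted
average of the optimal teacher's error and a geometric term. Once both are at
most $p\epsilon$, the policy stops.

After recalling the setting (Section~\ref{sec:background}), we describe this
random experiment (Section~\ref{sec:learner}). We then
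(Section~\ref{sec:teacher}) state the guarantee, with $\OPT(p\epsilon)$ in
place of $\OPT(p\epsilon/2)$, and treat linear separators. The proofs, given
in the supplementary material, rely on no outside results.

\section{Background and Teaching Process}\label{sec:background}

We first fix the setting, which is that of \citet{singla}, and then review the
work on which our argument draws.

\subsection{The domain and the teaching protocol}

There is a finite set $\X$ of examples, with labels $y(x)\in\{-1,1\}$, and a
finite class $\Hyp$ of hypotheses $h:\X\to\mathbb{R}$. We say that $h$
\emph{errs} on $x$ if $\sgn h(x)\ne y(x)$. Some target $h^*\in\Hyp$ never
errs, and $\err(h,h^*)$ denotes the fraction of $\X$ on which $h$ errs. The
teacher picks a set $A\subseteq\X$ and reveals its labels. Logarithms are
natural unless a base is given.

\subsection{Existing analyses}

\paragraph{Noise-free teaching:}
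If the learner discards every hypothesis that errs on an example shown,
teaching is a set cover problem \citep{goldman}. The greedy method for set
cover is analyzed by averaging over the sets of an optimal cover
\citep{johnson,lovasz}. We use this classical step, which also underlies the
theorem of \citet{nemhauser}.

\paragraph{Noise-tolerant teaching:}
The closest work is \citet{singla}. The model, the policy and the
justification of its stopping rule are theirs, and they note that their
surrogate becomes a coverage function in the noise-free limit. \citet{chen}
and \citet{macaodha} carry the submodular approach over to teaching with
explanations. \citet{devidze} study imperfectly informed teachers, and
describe the surrogate as a soft form of set cover. We know of no earlier
proof of \eqref{eq:original} by another route.

\paragraph{Fixing the randomness in advance:}
Our experiment is an instance of rejection sampling. Tossing all coins
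beforehand, so that a random process becomes a covering problem, is familiar
from \citet{kempe}; in the same spirit, \citet{golovin} treat noise as part of
the unknown state. What we add is the observation that a single experiment
represents both the surrogate and the normalizing constant of the posterior.
That constant then appears as the weight in an average, and need not be
estimated when counting steps.

\section{Model of the Learner}\label{sec:learner}

The learner has a prior $P_0$ on $\Hyp$, with $p=P_0(h^*)>0$. An example $x$
multiplies the weight of $h$ by
\[
  q_x(h)=
  \begin{cases}
    \bigl(1+e^{-\alpha h(x)y(x)}\bigr)^{-1} & \text{if $h$ errs on $x$},\\
    1 & \text{otherwise},
  \end{cases}
\]
where $\alpha>0$ is a parameter. After the examples in $A$, the weight of $h$
is $Q(h|A)=P_0(h)\prod_{x\in A}q_x(h)$. Put
\[
  Z(A)=\sum_{h\in\Hyp}Q(h|A),\qquad
  W(A)=\sum_{h\in\Hyp}Q(h|A)\err(h,h^*).
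\]
The learner's posterior is $Q(\cdot|A)/Z(A)$, and her expected error is
defined as $\Err{A}=W(A)/Z(A)$.

All of these quantities are probabilities. Draw, independently, a hypothesis
$H\sim P_0$, a uniform test point $\xi\in\X$, and a uniform number
$U_x\in[0,1]$ for each $x\in\X$. Consider the events
\begin{align*}
  M   &= \{H\text{ errs on }\xi\}           && \text{($H$ makes a mistake)},\\
  R_x &= \{U_x>q_x(H)\}                     && \text{($x$ rejects $H$)},\\
  S_A &= \{\text{no $x\in A$ rejects $H$}\} && \text{($H$ survives $A$)}.
\end{align*}
Given $H=h$, the events $M$ and $S_A$ are independent, with probabilities
$\err(h,h^*)$ and $\prod_{x\in A}q_x(h)$. Therefore
\begin{equation}\label{eq:events}
  Z(A)=\Pr(S_A),\qquad W(A)=\Pr(M\cap S_A),\qquad \Err{A}=\Pr(M\mid S_A).
\end{equation}

\section{Teaching Algorithm}\label{sec:teacher}

How many examples does the teacher need? The benchmark is
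\[
  \OPT(\eta)=\min\bigl\{|B| : B\subseteq\X,\ \Err{B}\le\eta\bigr\},
\]
which is nonincreasing in $\eta$. As in \citet{singla}, it is infinite if no
such $B$ exists, and a bound involving it is then vacuous.

Given a tolerance $\epsilon>0$, we write $\delta=p\epsilon$ throughout. STRICT
greedily increases the surrogate $F(A)=W(\emptyset)-W(A)$ until
$F(A)\ge W(\emptyset)-\delta$. Policy~\ref{alg:strict} is the same procedure
written in terms of $W$. We assume $\delta<1$, since otherwise it stops at
once.

\begin{algorithm}[ht]
\caption{STRICT \citep{singla}}\label{alg:strict}
\begin{algorithmic}[1]
  \STATE $A\gets\emptyset$
  \WHILE{$W(A)>\delta$}
    \STATE add to $A$ any $x\in\X$ that minimizes $W(A\cup\{x\})$
  \ENDWHILE
  \STATE \textbf{return} $A$
\end{algorithmic}
\end{algorithm}

\subsection{Approximation Guarantees}

We prove the main theorem of \citet{singla} in the following sharper form.

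\begin{theorem}\label{thm:main}
STRICT stops within $\bigl\lceil\OPT(\delta)\log\frac1\delta\bigr\rceil$
steps, and the set $A$ it returns satisfies $\Err{A}\le\epsilon$.
\end{theorem}

Since $\OPT(\delta)\le\OPT(\delta/2)$, this contains \eqref{eq:original},
rounded up to a whole number of steps. The proof is a union bound in the
experiment of Section~\ref{sec:learner}. It also closes a small gap. The
original argument ends with the factor $\log(2W(\emptyset)/\delta)$, which is
at most the stated $\log(1/\delta)$ only if the initial error $W(\emptyset)$
is at most $1/2$.

The rounding is implicit in the original proof, which treats its number of
steps as an integer, and it cannot always be omitted. Take one example $x$ and
two equally likely hypotheses, $h^*$ and a wrong one $h$ with $q_x(h)=1/10$.
For $1/e<\delta<1/2$, STRICT takes one step and $\OPT(\delta/2)=1$, so
\eqref{eq:original} is less than the number of steps. For completeness, we
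check that nothing is lost to rounding outside this range.

\begin{proposition}\label{prop:rounding}
Let $\epsilon\le1$. Then STRICT stops within
$\OPT(\delta/2)\max\{1,\log\frac1\delta\}$ steps, and it takes no step if
$\delta\ge1/2$. Hence \eqref{eq:original} holds with no rounding whenever
$\delta\notin(1/e,1/2)$, and for every $\delta$ if its logarithm is read in
base~$2$.
\end{proposition}

This is an arithmetical afterthought, and the proof of Theorem~\ref{thm:main}
does not use it.

\subsection{Teaching Complexity for Linear Separators}

Theorem~\ref{thm:main} is relative to the optimum. For linear separators there
is also an absolute bound. Let $\X\subset\mathbb{R}^d$, and let every
$h\in\Hyp$ be a nonconstant affine function. Removing the hyperplanes
$\{h=0\}$ cuts $\mathbb{R}^d$ into open polytopes. Following \citet{singla},
we call $(\X,\Hyp)$ \emph{$m$-rich} if each of these contains at least $m$
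examples.

\begin{theorem}\label{thm:linear}
Let $m=\lceil4\log\frac1\delta\rceil$. If $(\X,\Hyp)$ is $m$-rich, then STRICT
stops within $m$ steps, and the set $A$ it returns satisfies
$\Err{A}\le\epsilon$.
\end{theorem}

The argument of \citet{singla} leads to a bound of order $\log^2(1/\delta)$.
It analyzes an auxiliary randomized policy, which selects neighboring
polytopes according to the current posterior, as in \citet{nowak}. We use one
fixed pair of neighboring polytopes instead, on opposite sides of the target.
Every wrong hypothesis errs on one of the two.

Theorem~2 of \citet{singla} is printed with the bound $8\log^2(2/\epsilon)$,
which omits the dependence on $p$ present in its proof. That dependence is
necessary. Let $d=1$ and $\alpha=1$, let $\Hyp$ consist of $h^*(x)=x$ and
$h(x)=x-1$, and put the same arbitrarily large number of examples in each of
$(-\infty,0)$, $(0,1)$ and $(1,\infty)$. Then $\err(h,h^*)=1/3$, and
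$q_x(h)\ge1/(1+e)>1/4$ for all $x$. For $p\le1/2$ and $\epsilon\le1/6$, any
set $A$ with error at most $\epsilon$ satisfies
\[
  \frac{4^{-|A|}}{2p}\le\frac{Q(h|A)}{Q(h^*|A)}
  \le\frac{3\epsilon}{1-3\epsilon}\le6\epsilon,
\]
so $|A|\ge\log_4\frac{1}{12\delta}$. Thus no teacher can improve on the order
of the bound in Theorem~\ref{thm:linear}.

\section{Conclusions}

Once her coin tosses are fixed, the noise-tolerant learner of \citet{singla}
eliminates hypotheses just as a noise-free learner does. The near-optimality
of STRICT then follows from a union bound, with a better benchmark than
before. The proof of Theorem~\ref{thm:main} uses only that $0\le q_x(h)\le1$
and $q_x(h^*)=1$, so it applies unchanged to other update rules, such as the
constant learning rate of \citet{devidze}.

\appendix
\section{Supplementary Material}
\subsection{Proofs}

Let $A_t$ be the set obtained after $t$ greedy steps when the stopping test is
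ignored, and let $w_t=W(A_t)$. If $w_t\le\delta$, then STRICT stops within $t$
steps.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $Z(A)\ge Q(h^*|A)=p$, the set returned has error
$W(A)/Z(A)\le\delta/p=\epsilon$.

To count the steps, let $B$ be any set of $k\ge1$ examples. Either $H$
survives $B$ or some $x\in B$ rejects it. By \eqref{eq:events} and the union
bound,
\[
  w_t\;\le\;W(B)+\sum_{x\in B}\Pr(M\cap S_{A_t}\cap R_x)
     \;\le\;W(B)+k\,(w_t-w_{t+1}),
\]
because the term for $x$ equals $w_t-W(A_t\cup\{x\})$, which the greedy step
maximizes. Equivalently,
$w_{t+1}-W(B)\le(1-\frac1k)\bigl(w_t-W(B)\bigr)$. The initial gap is
$w_0-W(B)=\Pr(M\setminus S_B)\le1-Z(B)$. As $W(B)=Z(B)\,\Err{B}$, we obtain
for all $t\ge1$
\begin{equation}\label{eq:average}
  w_t\;\le\;Z(B)\cdot\Err{B}\;+\;\bigl(1-Z(B)\bigr)\cdot\Bigl(1-\frac1k\Bigr)^{t}.
\end{equation}
Now let $B$ attain $\OPT(\delta)$. If $B$ is empty, then $w_0\le\delta$.
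Otherwise, for $t=\lceil k\log\frac1\delta\rceil$, the right side of
\eqref{eq:average} is a weighted average of two numbers that are at most
$\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rounding}]
Since $\epsilon\le1$, we have $\delta\le p$. If $\delta\ge1/2$, then
$w_0\le1-p\le\delta$ and no step is taken. If $\delta<1/2$, then
$\log_2\frac1\delta\ge\max\{1,\log\frac1\delta\}$. So only the first assertion
remains.

Let $B$ attain $k=\OPT(\delta/2)$, and write $Z=Z(B)\ge p\ge\delta$. If $k=0$
then $w_0\le\delta$, and if $k=1$ then $w_1\le\delta$ by \eqref{eq:average}.
For $k\ge2$, put
\[
  t=\bigl\lfloor k\max\{1,\log\tfrac1\delta\}\bigr\rfloor\ge k,\qquad
  u=\frac{t+1}{k}>\log\frac1\delta,\qquad
  r=\Bigl(1-\frac1k\Bigr)^t.
\]
We claim that $e^u-1/r\le1/2$. From $-\log(1-\frac1k)\ge\frac{2}{2k-1}$ we get
$\log\frac1r\ge u-\frac{2-u}{2k-1}$, and so
\[
  e^u-\frac1r\le\frac{(2-u)e^u}{2k-1}\le\frac{e}{2k-1}.
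\]
This proves the claim if $u\ge2$ or $k\ge4$. The other cases are
$(k,t)=(2,2),(3,3),(3,4)$, where the left side is below $0.49$, $0.42$ and
$0.24$, respectively.

The claim gives $1/r\ge1/\delta-1/2$, hence $r\le\delta/(1-Z/2)$. Since
$1-Z\le(1-Z/2)^2$, inequality \eqref{eq:average} yields
$w_t\le Z\delta/2+(1-Z/2)\,\delta=\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
The hyperplane $\{h^*=0\}$ is not covered by finitely many other hyperplanes,
so some ball centered on it meets no other hyperplane of $\Hyp$. The two open
halves of this ball lie in polytopes $C_+$ and $C_-$, on which $h^*$ is
positive and negative, respectively.

Every $h$ with $\err(h,h^*)>0$ errs throughout $C_+$ or throughout $C_-$.
Indeed, if $h$ has the same hyperplane as $h^*$, it is a negative multiple of
$h^*$. Otherwise it has constant sign on the ball, and hence on $C_+\cup C_-$.

For $t<m$, richness provides examples $x_+\in C_+$ and $x_-\in C_-$ outside
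$A_t$. The greedy step is at least as good as adding either of them. Since
$q_x(h)\le1/2$ whenever $h$ errs on $x$,
\[
  2\,(w_t-w_{t+1})\;\ge\;
  \sum_{h\in\Hyp}Q(h|A_t)\err(h,h^*)\bigl(2-q_{x_+}(h)-q_{x_-}(h)\bigr)
  \;\ge\;\frac{w_t}{2}.
\]
Thus $w_m\le(3/4)^m\le e^{-m/4}\le\delta$. The set returned has error at most
$\delta/p=\epsilon$, as before.
\end{proof}

\end{document}
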